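# Speed limits for evolution equations based on Gauss–Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the regularization parameter may decay in the continuous Gauss–Newton method if the stopping rule can be chosen freely. Let $0\le-\alpha'/\alpha\le c_\alpha$. The method is a local regularization method for all operators satisfying Jin's two-term nonlinearity condition if and only if $c_\alpha\le2$. Under the older factorization condition the exact range is $c_\alpha<4$. Within these ranges, for sufficiently close initial guesses, a balancing rule is order optimal under source conditions of exponent $0<\nu\le1/2$ whenever $(1+2\nu)c_\alpha<4$. No stopping rule can guarantee this when $(1+2\nu)c_\alpha>4$. A single quadratic operator separates the two conditions: with exact data and $\alpha(t)=\alpha_0e^{-ct}$, $2<c<4$, there are arbitrarily good initial guesses for which the squared error tends to $2(c-2)/(4-c)$.

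**Keywords:** nonlinear inverse problems; continuous Gauss–Newton method; nonlinearity conditions; lower bounds; rates of convergence

**AMS Subject Classifications:** 65J15; 65J20

## 1. Introduction

Let $F:D(F)\subset X\to Y$ be a Fréchet differentiable map between real Hilbert spaces. A solution $x^\dagger$ of the ill-posed equation
$$F(x)=y\tag{1.1}$$
is to be recovered from data with $\|y^\delta-y\|\le\delta$. The continuous Gauss–Newton method follows the solution $x=x^\delta(t)$ of
$$\dot x=-\big(\alpha(t)I+F'(x)^*F'(x)\big)^{-1}\big[F'(x)^*(F(x)-y^\delta)+\alpha(t)(x-x_0)\big],\qquad x(0)=x_0,\tag{1.2}$$
up to a stopping time. Euler steps of unit length give Bakushinskii's iteration [2]. The positive $C^1$ function $\alpha$ is required to satisfy
$$\lim_{t\to\infty}\alpha(t)=0,\qquad 0\le-\dot\alpha(t)/\alpha(t)\le c_\alpha .\tag{1.3}$$

On a ball $B_\rho(x^\dagger)\subset D(F)$ we impose the condition used in [4,5]:
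$$\|(F'(x)-F'(\tilde x))w\|\le K_0\|x-\tilde x\|\,\|F'(\tilde x)w\|+K_1\|F'(\tilde x)(x-\tilde x)\|\,\|w\|,\qquad w\in X.\tag{1.4}$$
It holds with $K_1=0$ under the older factorization condition
$$F'(x)=P(x,\tilde x)F'(\tilde x),\qquad\|I-P(x,\tilde x)\|\le K_0\|x-\tilde x\|.\tag{1.5}$$
We write $T=F'(x^\dagger)$, $A=T^*T$, $e_0=x_0-x^\dagger$ and $K=K_0+K_1$, and we always assume the scaling $\|T\|^2\le\alpha(0)$.

Airapetyan, Ramm and Smirnova [1] proved convergence for exact data under a source condition and hypotheses that entail $c_\alpha<1$. Their experiments with $\alpha_0e^{-ct}$, however, worked well for $c$ from 2 to about 6. Rates and stopping rules were studied by Kaltenbacher, Neubauer and Ramm [6]. Jin [4] replaced (1.5) by (1.4). His proof of global existence and convergence for exact data uses $c_\alpha\le1/2$, and his analysis of the discrepancy principle uses $c_\alpha\le1/4$.

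For linear $F$ no bound on $c_\alpha$ is needed if the stopping time is chosen suitably, because $x^\delta(t)$ is an average of $x_0$ and of Tikhonov approximations. We show that nonlinearity imposes a bound, and we find it. For small $e_0\in\mathcal N(T)^\perp$ the results are as follows.

* Under (1.4) the method regularizes for $c_\alpha\le2$, endpoint included. For each larger value there is a problem on which every stopping rule fails.
* Under (1.5) the corresponding range is $c_\alpha<4$, endpoint excluded. The greater generality of (1.4) therefore costs exactly a factor of two in speed.
* Within these ranges, the optimal rate for $e_0\in\mathcal R(A^\nu)$, $0<\nu\le1/2$, is attained if $(1+2\nu)c_\alpha<4$. In general it is unattainable if $(1+2\nu)c_\alpha>4$. We do not decide the case of equality.

The analysis in [4] rests on the estimate $\|T(x(t)-x^\dagger)\|=O(\sqrt{\alpha(t)})$. At $c_\alpha=2$ the damping behind this estimate vanishes, and we recover the estimate from a Lyapunov functional that involves $\dot x$. For $\alpha=\alpha_0e^{-ct}$ with $c>2$ the estimate is false even for linear problems, where $\|T(x(t)-x^\dagger)\|\ge e^{-t}\|Te_0\|$. In that range we bound the linearization error through the whole past of the trajectory instead.

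The bootstrap framework is taken from [4]. Comparing the linearized functional with its value at $x^\dagger$ is a standard device, see e.g. [7]. Our stopping rule is Lepskii's balancing principle, which Bauer and Hohage [3] applied to Newton methods. We make no claim about the discrepancy principle.

Sections 2 and 3 contain the a priori estimates for the two classes of operators. Section 4 deduces convergence and rates. Section 5 constructs the examples which show that the ranges cannot be enlarged.

In Sections 2–4 we assume (1.3), (1.4) and $c_\alpha<4$. We put $b=\min\{1,2-c_\alpha/2\}$ and fix $\varepsilon>0$ with
$$\|e_0\|\le\varepsilon,\qquad8\varepsilon<\rho,\qquad400K\varepsilon\le b.\tag{1.6}$$
For $0\le\delta\le\varepsilon\sqrt{\alpha(0)}$ let $I_\delta=\{t\ge0:\delta\le\varepsilon\sqrt{\alpha(t)}\}$, so that $I_0=[0,\infty)$. In all proofs we translate so that $x^\dagger=0$ and $y=0$.

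## 2. Convergence analysis for $c_\alpha\le2$

By (1.4), $F'$ is bounded and Lipschitz on $B_\rho(0)$. Hence (1.2) has a unique local solution, which can be continued as long as $\|x\|\le8\varepsilon$. Put
$$u(x)=F(x)-F'(x)x=\int_0^1(F'(\lambda x)-F'(x))x\,d\lambda .$$
Condition (1.4) gives $\|u(x)\|\le\frac K2\|x\|\|F'(x)x\|$ and $\|F(x)-Tx\|\le\frac K2\|x\|\|Tx\|$. Thus, for $\|x\|\le8\varepsilon$,
$$\|F'(x)x\|\le2\|F(x)\|,\qquad\|u(x)\|\le K\|x\|\|F(x)\|,\qquad\|F(x)\|\le2\|Tx\|.\tag{2.1}$$

Along the solution $x=x^\delta(t)$ define
$$z=x+\dot x,\quad S=\frac{F'(x)}{\sqrt\alpha},\quad R=\frac{F(x)-y^\delta}{\sqrt\alpha},\quad U=\frac{u(x)-y^\delta}{\sqrt\alpha},\quad L=R+S\dot x=U+Sz .$$
Equation (1.2) is equivalent to
$$S^*L+z-x_0=0.\tag{2.2}$$
So $z$ minimizes $w\mapsto\|U+Sw\|^2+\|w-x_0\|^2$, and comparison with $w=0$ gives
$$\mu:=\|L\|^2+\|z-x_0\|^2\le\|U\|^2+\varepsilon^2.\tag{2.3}$$
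If we set $z(\tau)=x_0$ and $\alpha(\tau)=\alpha(0)$ for $\tau<0$, then
$$x(t)=\int_{-\infty}^te^{\tau-t}z(\tau)\,d\tau.\tag{2.4}$$
Finally, let
$$N(t)=\|(I+A/\alpha(t))^{1/2}z(t)\|,\qquad\varphi(t)=\|(I+A/\alpha(t))^{-1/2}x_0\|,$$
$$M(t)=\int_{-\infty}^te^{-b(t-\tau)}N(\tau)\,d\tau .$$
Note that $N^2=\|z\|^2+\|Tz\|^2/\alpha$, $\varphi\le\varepsilon$ and $\|x\|\le M$. The aim of this section and the next is the inequality
$$N(t)\le4\varphi(t)+32K\varepsilon M(t)+\frac{2\delta}{\sqrt{\alpha(t)}},\qquad t\in I_\delta.\tag{2.5}$$

**Lemma 2.1.** *At any time when $\|x\|\le8\varepsilon$ and $K_1\|Sx\|\le1/2$, we have $N\le4\varphi+2\|U\|$.*

*Proof.* Let $n^2=\|z\|^2+\|Sz\|^2$. By (1.4), $\|Tz\|/\sqrt\alpha\le\frac32\|Sz\|+\frac12\|z\|$, whence $N\le2n$. Testing (2.2) with $z$ gives
$$n^2=\langle z,x_0\rangle-\langle Sz,U\rangle\le\varphi N+n\|U\|\le n(2\varphi+\|U\|).\qquad\blacksquare$$

The next lemma is what allows us to reach $c_\alpha=2$. Write $\gamma=-\dot\alpha/\alpha$ and
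$$E=\|R\|^2-\|x-x_0\|^2+3\|\dot x\|^2-8\mu .$$

**Lemma 2.2.** *Let $c_\alpha\le2$. On any interval where $\|\dot x\|\le12\varepsilon$ and $\|S\dot x\|\le12\varepsilon$, the function $E$ is locally Lipschitz and*
$$\dot E\le-(2-\gamma)\big(\|R\|^2-8\|L\|^2\big)\quad\text{almost everywhere.}$$

*Proof.* Put $\kappa=12K\varepsilon\le1/32$ and $\Sigma=\|L\|^2+\|\dot x\|^2$. The functions $z$ and $L$ are locally Lipschitz with values in Hilbert spaces, so they are differentiable almost everywhere. Fix a point $t$ where both are differentiable.

The operators $[F'(x(t+h))-F'(x(t))]/(h\sqrt{\alpha(t)})$ are bounded as $h\to0$. Let $D$ be a cluster point in the weak operator topology. By (1.4),
$$\|Dw\|\le K_0\|\dot x\|\|Sw\|+K_1\|S\dot x\|\|w\|,$$
and therefore
$$\|Dw\|\le\kappa(\|w\|^2+\|Sw\|^2)^{1/2},\qquad\|D\dot x\|\le\kappa\|\dot x\|.\tag{2.6}$$
We have $\dot R=\frac\gamma2R+S\dot x$. Taking weak limits along the corresponding subnet in the difference quotients of $L=R+S\dot x$ and of (2.2), we obtain
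$$\dot L=\tfrac\gamma2L+S\dot z+D\dot x,\qquad(I+S^*S)\dot z=-\gamma S^*L-D^*L-S^*D\dot x.\tag{2.7}$$

The first identity, together with (2.2) and (2.6), gives
$$\dot\mu=\gamma\|L\|^2+2\langle L,D\dot x\rangle\ge\gamma\|L\|^2-\kappa\Sigma.\tag{2.8}$$
Testing the second with $\dot z$ gives $\|\dot z\|\le2\|L\|+\kappa(\|L\|+\|\dot x\|)$, so $\|\dot z\|^2\le4\|L\|^2+8\kappa\Sigma$. Since $\ddot x=\dot z-\dot x$,
$$\frac d{dt}\|\dot x\|^2\le\|\dot z\|^2-\|\dot x\|^2\le4\|L\|^2-\|\dot x\|^2+8\kappa\Sigma.\tag{2.9}$$
Next, $\frac d{dt}\|R\|^2=-(2-\gamma)\|R\|^2+2\langle R,L\rangle$, and by (2.2)
$$\langle R,L\rangle=\|L\|^2+\langle\dot x,z-x_0\rangle=\Sigma+\langle\dot x,x-x_0\rangle .$$
Hence
$$\frac d{dt}\big(\|R\|^2-\|x-x_0\|^2\big)=-(2-\gamma)\|R\|^2+2\Sigma.\tag{2.10}$$
Combining (2.8)–(2.10) yields
$$\dot E\le-(2-\gamma)(\|R\|^2-8\|L\|^2)-2\|L\|^2-\|\dot x\|^2+32\kappa\Sigma,$$
and $32\kappa\le1$. ∎

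**Proposition 2.3.** *If $c_\alpha\le2$, then the solution of (1.2) exists on $I_\delta$ and satisfies (2.5).*

*Proof.* Initially $\|x\|\le\varepsilon$, and $\|R\|\le3\varepsilon$ by (2.1). Suppose that
$$\|x\|\le4\varepsilon,\qquad\|R\|\le10\varepsilon\tag{2.11}$$
on $[0,t_0]\subset I_\delta$. Then $\|F(x)\|\le11\varepsilon\sqrt\alpha$, and (2.1) gives
$$\|Sx\|\le22\varepsilon,\qquad\|U\|\le11K\varepsilon\|x\|+\delta/\sqrt\alpha\le\tfrac32\varepsilon.\tag{2.12}$$
By (2.3), $\mu\le4\varepsilon^2$, so $\|L\|\le2\varepsilon$ and $\|z-x_0\|\le2\varepsilon$. From (2.4) we get $\|x-x_0\|\le2\varepsilon$. Consequently $\|\dot x\|\le4\varepsilon$ and $\|S\dot x\|=\|L-R\|\le12\varepsilon$.

Since $E\le\|R\|^2-8\|L\|^2+48\varepsilon^2$, Lemma 2.2 shows that
$$\dot E\le-(2-\gamma)(E-48\varepsilon^2).$$
Also $E(0)\le9\varepsilon^2$, because $\|\dot x(0)\|^2\le\mu(0)$. Thus $E\le48\varepsilon^2$ on $[0,t_0]$, and there
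$$\|R\|^2\le E+\|x-x_0\|^2+8\mu\le84\varepsilon^2,\qquad\|x\|\le3\varepsilon .$$
Both bounds in (2.11) have been strictly improved. By continuity, the solution exists and satisfies (2.11) throughout $I_\delta$. Now (2.5) follows from (2.12), Lemma 2.1 and $\|x\|\le M$. ∎

## 3. Convergence analysis for $K_1=0$ and $c_\alpha<4$

Here $R$ may be unbounded, so (2.1) no longer controls $U$. We first observe that, when $K_1=0$, the operator $T$ may be placed on either argument of the increment of $F'$.

**Lemma 3.1.** *Let $K_1=0$ and $\|p\|,\|p+h\|\le8\varepsilon$. Then, for all $w\in X$,*
$$\|(F'(p+h)-F'(p))w\|\le2K\min\{\|h\|\|Tw\|,\ \|Th\|\|w\|\}.$$

*Proof.* On a neighbourhood of the closed ball of radius $8\varepsilon$, (1.4) gives $\|F'(\cdot)w\|\le2\|Tw\|$. Applying (1.4) again gives the first bound on that neighbourhood. For small $\lambda>0$,
$$F(p+h+\lambda w)-F(p+h)-F(p+\lambda w)+F(p)=\int_0^1\big(F'(p+\theta h+\lambda w)-F'(p+\theta h)\big)h\,d\theta .$$
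By the first bound, the right side has norm at most $2K\lambda\|w\|\|Th\|$. Divide by $\lambda$ and let $\lambda\to0$. ∎

**Proposition 3.2.** *If $K_1=0$ and $c_\alpha<4$, then the solution of (1.2) exists on $I_\delta$ and satisfies (2.5).*

*Proof.* For negative times $N\le\sqrt2\,\varepsilon$. Suppose that the solution exists up to $t\in I_\delta$ and that $N\le8\varepsilon$ on $(-\infty,t)$. For $\tau<t$ split (2.4) as $x=p_\tau+q_\tau$, where
$$p_\tau=\int_{-\infty}^\tau e^{\tau'-t}z(\tau')\,d\tau',\qquad q_\tau=\int_\tau^te^{\tau'-t}z(\tau')\,d\tau' .$$
For $0\le\lambda\le1$, the points $x$, $\lambda p_\tau+q_\tau$ and $\lambda x$ have norm at most $8\varepsilon$. We use the first bound of Lemma 3.1 between the first two points, and the second bound between the last two:
$$\|(F'(x)-F'(\lambda x))z(\tau)\|\le2K(1-\lambda)\big(\|p_\tau\|\|Tz(\tau)\|+\|Tq_\tau\|\|z(\tau)\|\big).$$
In both products $T$ acts at the later time, when $\alpha$ is smaller. Multiply by $e^{\tau-t}$ and integrate in $\tau$ and $\lambda$. Since $\|z\|\le N$ and $\|Tz\|\le\sqrt\alpha N$, we find
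$$\begin{aligned}\|u(x)\|&\le2K\iint_{\tau'<\tau<t}e^{\tau+\tau'-2t}N(\tau')\sqrt{\alpha(\tau)}N(\tau)\,d\tau'd\tau\\&\le16K\varepsilon\int_{-\infty}^te^{-2(t-\tau)}\sqrt{\alpha(\tau)}N(\tau)\,d\tau\;\le\;16K\varepsilon\sqrt{\alpha(t)}\,M(t).\end{aligned}$$
The last step uses $\alpha(\tau)\le e^{c_\alpha(t-\tau)}\alpha(t)$.

Lemma 2.1 now gives (2.5) at time $t$. Since $M(t)\le8\varepsilon/b$, it follows from (1.6) that $N(t)\le7\varepsilon$. This applies first at $t=0$. As $N$ is continuous for $t\ge0$, the solution and the bound $N\le7\varepsilon$ extend to all of $I_\delta$. ∎

## 4. Convergence and rate of convergence

For $0\le\nu\le1/2$, the inequality $(1+2\nu)c_\alpha<4$ is equivalent to $\nu c_\alpha<b$. Put $\Psi(t)=4\delta/(b\sqrt{\alpha(t)})$.

**Theorem 4.1.** *Assume (1.3), (1.4), (1.6) and $e_0\in\mathcal N(T)^\perp$. Suppose that either $c_\alpha\le2$, or $K_1=0$ and $c_\alpha<4$. Then*
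$$\|x^\delta(t)-x^\dagger\|\le\Phi(t)+\Psi(t),\qquad t\in I_\delta,\tag{4.1}$$
*where $\Phi$ is continuous, nonincreasing, independent of $\delta$ and $y^\delta$, and tends to $0$. In particular, for exact data the solution is global and converges to $x^\dagger$.*

*Suppose in addition that*
$$e_0=A^\nu\omega,\quad\omega\ne0,\quad0<\nu\le\tfrac12,\quad(1+2\nu)c_\alpha<4,\quad32K\varepsilon<b-\nu c_\alpha.\tag{4.2}$$
*Then one can take $\Phi=C\|\omega\|\alpha^\nu$, with $C$ depending only on $\nu$, $c_\alpha$ and $K\varepsilon$.*

*Proof.* Let $b'=b-32K\varepsilon\ge b/2$. By (2.5),
$$\dot M=N-bM\le-b'M+4\varphi+2\delta/\sqrt\alpha .$$
Since $\alpha$ is nonincreasing,
$$\|x(t)\|\le M(t)\le\Phi_0(t)+\Psi(t),\qquad\Phi_0(t)=\frac{\sqrt2}b\|x_0\|e^{-b't}+4\int_0^te^{-b'(t-\tau)}\varphi(\tau)\,d\tau .$$
The spectral theorem and $x_0\perp\mathcal N(T)$ give $\varphi\to0$, hence $\Phi_0\to0$. Take $\Phi(t)=\sup_{t'\ge t}\Phi_0(t')$.

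Under (4.2) we have $\varphi\le\alpha^\nu\|\omega\|$ and $\|x_0\|\le\alpha(0)^\nu\|\omega\|$. The last assertion follows from $\alpha(\tau)^\nu\le e^{\nu c_\alpha(t-\tau)}\alpha(t)^\nu$ and $\nu c_\alpha<b'$. ∎

For small $\delta>0$ the interval $[0,\bar t]=\{t\ge0:\sqrt{\alpha(t)}\ge\delta|\log\delta|\}$ is contained in $I_\delta$. Define
$$t_\delta=\min\big\{t\in[0,\bar t]:\ \|x^\delta(t')-x^\delta(t)\|\le4\Psi(t')\ \text{ for all }t'\in[t,\bar t]\big\}.$$
The set is closed and contains $\bar t$. The rule requires no knowledge of $\nu$, $\omega$, $K$ or $\varepsilon$.

**Corollary 4.2.** *Under the hypotheses of the first part of Theorem 4.1, $x^\delta(t_\delta)\to x^\dagger$ as $\delta\to0$. If (4.2) also holds, then for small $\delta$*
$$\|x^\delta(t_\delta)-x^\dagger\|\le C\|\omega\|^{1/(1+2\nu)}\delta^{2\nu/(1+2\nu)}.$$

*Proof.* Comparison with $x^\delta(\bar t)$ bounds the error by $\Phi(\bar t)+5\Psi(\bar t)$, which tends to $0$.

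Under (4.2), take $\Phi=C\|\omega\|\alpha^\nu$ and choose $t_*$ with $\Phi(t_*)=\Psi(t_*)$. For small $\delta$ such a time exists in $[0,\bar t]$. By (4.1) it belongs to the set defining $t_\delta$. Hence $t_\delta\le t_*$, and the error is at most $6\Psi(t_*)$, which has the stated order. ∎

## 5. Two examples

Throughout this section $\alpha(t)=\alpha_0e^{-ct}$ with $\alpha_0\ge1$ and $c>2$. The variable in $L^2(0,1)$ is denoted by $\sigma$. Both operators below are defined on the whole space and have $x^\dagger=0$ as their only zero. In both cases $T$ is injective, has norm one and has nonclosed range. The initial errors satisfy $Ae_0=e_0$, so they fulfil source conditions of every order.

By (2.2), the function $J=\|F(x)-y^\delta\|^2+\alpha\|x-x_0\|^2$ satisfies
$$\dot J=-2\|F'(x)\dot x\|^2-2\alpha\|\dot x\|^2+\dot\alpha\|x-x_0\|^2\le0 .$$
The solutions are therefore bounded on bounded time intervals, and hence global. Moreover, the minimizing property of $z$ gives
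$$\|F(x)-y^\delta+F'(x)\dot x\|^2\le J(t)\le J(0).\tag{5.1}$$

### 5.1. A quadratic operator

Let $G(\sigma)=2\sigma^{-1}(2-\log\sigma)^{-2}$ and $g=\sqrt G$. Then $\|g\|=1$ and
$$\frac{\sigma G'(\sigma)}{G(\sigma)}=-1+\frac2{2-\log\sigma}.\tag{5.2}$$
In particular, $G$ decreases and $\sigma G(\sigma)$ increases. On $X=Y=\mathbb R^2\times L^2(0,1)$ define
$$F(s,a,v)=\big(s,\ a,\ (\sigma-s)v+a^2g\big).\tag{5.3}$$
We have
$$(F'(x)-F'(\tilde x))(h,k,w)=\big(0,\,0,\,-(s-\tilde s)w-h(v-\tilde v)+2k(a-\tilde a)g\big).$$
The first two components of $F'(\tilde x)(h,k,w)$ are $h$ and $k$. Hence (1.4) holds on all of $X$ with $K_0=2$ and $K_1=1$.

**Theorem 5.1.** *Let $F$ be given by (5.3), let $2<c\le4$, and take $y^\delta=0$ and $x_0=(\varepsilon,\varepsilon,0)$. For all sufficiently small $\varepsilon>0$,*
$$\lim_{t\to\infty}\|x(t)-x^\dagger\|^2=\frac{2(c-2)}{4-c},$$
*where the limit is $+\infty$ if $c=4$. Moreover, $\inf_{t\ge0}\|x(t)-x^\dagger\|>0$.*

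The term $a^2g$ feeds a small multiple of $g$ into $v$. This is then amplified near the moving zero $\sigma=s(t)$ of the multiplier. In turn, a large $v$ slows the motion of $s$. The limit is the level at which these two effects balance.

*Proof.* **Step 1: the equations.** Put
$$m=\sigma-s,\qquad r=\frac\alpha{\alpha+m^2},\qquad f=a^2+2a\dot a,\qquad\beta=\langle rv,v\rangle .$$
The third component of $F(x)+F'(x)\dot x$ is $\ell=m(v+\dot v)-\dot sv+fg$. Equation (2.2) reads
$$\begin{gathered}(1+\alpha)(s+\dot s)=\alpha\varepsilon+\langle v,\ell\rangle,\qquad(1+\alpha)(a+\dot a)=\alpha\varepsilon-2a\langle g,\ell\rangle,\\ m\ell+\alpha(v+\dot v)=0.\end{gathered}\tag{5.4}$$
The last equation gives $\ell=r(fg-\dot sv)$. Therefore
$$(1+\alpha+\beta)\dot s=-(1+\alpha)s+\alpha\varepsilon+f\langle rv,g\rangle,\qquad|\langle rv,g\rangle|\le\sqrt\beta.\tag{5.5}$$
It also gives $(\alpha+m^2)(v+\dot v)=m(\dot sv-fg)$. As differentiation shows, the solution of this linear equation for $v$ is
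$$v=\frac{e^{-t}gW}{\sqrt{\alpha+m^2}},\quad\text{where}\quad\partial_tW=-\frac c2rW-\frac{e^tfm}{\sqrt{\alpha+m^2}},\quad W(0,\sigma)=0.\tag{5.6}$$
The function $W$ is continuous on $[0,\infty)\times[0,1]$.

**Step 2: first bounds.** In this step the constants do not depend on $\varepsilon\le1/32$. Since $J(0)\le4\varepsilon^2$, (5.1) gives $|s|,\|\ell\|\le2\varepsilon$. By (5.4),
$$\dot a=-(1+\theta(t))a+\frac{\varepsilon\alpha}{1+\alpha},\qquad|\theta|\le\tfrac18 .$$
It follows that
$$a\ge\varepsilon e^{-9t/8},\quad a+|\dot a|\le C\varepsilon e^{-7t/8},\quad|f|\le C\varepsilon^2e^{-7t/4},\quad|W|\le C\varepsilon^2.\tag{5.7}$$
Also $f\le a(-\frac34a+2\varepsilon\alpha)$. Hence there is a $t_0$, independent of $\varepsilon$, such that
$$f(t)<0\qquad\text{for }t\ge t_0.\tag{5.8}$$
As long as $s>0$, (5.5) gives $\dot s\ge-s-|f|$, so $e^ts\ge\varepsilon-C\varepsilon^2$. For small $\varepsilon$ we conclude that
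$$\tfrac12\varepsilon e^{-t}\le s(t)\le2\varepsilon\qquad(t\ge0).\tag{5.9}$$
In particular $\sqrt\alpha/s\to0$ exponentially. From now on, constants may depend on $\varepsilon$.

**Step 3: the motion of $s$.** Let $Q=e^{-2t}G(s)/\sqrt\alpha$. Substituting $\sigma=s+\sqrt\alpha\,\xi$ and using (5.6), we get
$$\frac{\|v\|^2}Q=\int\frac{G(\sigma)}{G(s)}\frac{W(t,\sigma)^2}{1+\xi^2}\,d\xi,\qquad\frac\beta Q=\int\frac{G(\sigma)}{G(s)}\frac{W(t,\sigma)^2}{(1+\xi^2)^2}\,d\xi,\tag{5.10}$$
where the integrals extend over those $\xi$ with $0<\sigma<1$.

On the part $\sigma<s/2$ we have $m^2\ge s^2/4$. By $\int_0^1G=1$ and (5.9), this part contributes at most
$$\frac{C\sqrt\alpha}{s^2G(s)}\le C(1+t)^2e^{-(c/2-1)t}\longrightarrow0.\tag{5.11}$$
On the remaining part $G(\sigma)\le2G(s)$. Thus $\beta\le CQ$, and since $c\le4$,
$$\beta\le CG(s)\le C/s\le Ce^t .$$
By (5.7), $|f|\sqrt\beta\le Ce^{-5t/4}=o(s)$. Hence (5.5) becomes
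$$\dot s=-(1+o(1))\frac s{1+\beta}\qquad(t\to\infty).\tag{5.12}$$
So $s$ is eventually decreasing. A positive limit would make $\beta\le CG(s)$ bounded and contradict (5.12). Therefore $s\to0$.

**Step 4: the limit of $W$.** The function $G(\sigma)/\sigma$ decreases. By (5.9), (5.12) and $\beta\le CQ$, for large $t$,
$$\frac{\sqrt\alpha}{|\dot s|}\le C\Big(\frac{\sqrt\alpha}s+e^{-2t}\frac{G(s)}s\Big)\le\frac C{t^2}.$$
For large integers $n$ we may use $s$ as the integration variable on $[n,n+1]$. Uniformly in $\sigma\in[0,1]$, this gives
$$\int_n^{n+1}r\,dt\le\frac C{n^2\sqrt{\alpha(n)}}\int_{\mathbb R}\frac{\alpha(n)\,ds}{\alpha(n)+(\sigma-s)^2}=\frac{C\pi}{n^2}.$$
Together with (5.6) and (5.7), this shows that $W(t,\cdot)$ converges uniformly on $[0,1]$ to a continuous function $W_\infty$.

For fixed $\xi$ we have $\sigma\to0$ and $\sigma/s\to1$, so $G(\sigma)/G(s)\to1$ by (5.2). Using (5.11), and dominated convergence on the part $\sigma\ge s/2$ of (5.10), we obtain
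$$\|v\|^2/Q\to\pi W_\infty(0)^2,\qquad\beta/Q\to\tfrac\pi2W_\infty(0)^2.\tag{5.13}$$

**Step 5: $W_\infty(0)\ne0$ for small $\varepsilon$.** Let $r_0=\alpha/(\alpha+s^2)$, which is integrable by Step 4. By (5.6), $W_\infty(0)$ is a positive multiple of $\int_0^\infty\Pi_\varepsilon\,dt$, where
$$\Pi_\varepsilon(t)=\frac{e^tsf}{\varepsilon^3\sqrt{\alpha+s^2}}\exp\Big(\frac c2\int_0^tr_0\,d\tau\Big).$$
Let $\varepsilon\to0$ on a fixed bounded time interval. There $\|v\|=O(\varepsilon^2)$, $\|\ell\|=O(\varepsilon)$ and $r_0\to1$. By (5.4), both $s/\varepsilon$ and $a/\varepsilon$ converge in $C^1$ to the solution $p$ of
$$\dot p+p=\alpha/(1+\alpha),\qquad p(0)=1 .$$
Hence, uniformly on bounded intervals,
$$\Pi_\varepsilon\to\Pi_0:=\alpha_0^{-1/2}e^{(1+c)t}p^2(p+2\dot p).$$
As $t\to\infty$ we have $e^tp\to p_\infty>0$ and $e^t\dot p\to-p_\infty$. Thus $\Pi_0(t)\sim-\alpha_0^{-1/2}p_\infty^3e^{(c-2)t}$, and we can fix $t_1\ge t_0$ with $\int_0^{t_1}\Pi_0<0$. For small $\varepsilon$ also $\int_0^{t_1}\Pi_\varepsilon<0$. By (5.8), $\Pi_\varepsilon<0$ on $[t_1,\infty)$. Therefore $W_\infty(0)<0$.

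**Step 6: the limiting error.** Put $q=\frac\pi2W_\infty(0)^2Q>0$. By (5.13), $\beta/q\to1$ and $\|v\|^2/q\to2$.

If $c=4$, then $Q=G(s)/\sqrt{\alpha_0}\to\infty$. If $c<4$, then (5.2) and (5.12) give
$$\frac d{dt}\log q=\frac c2-2+\frac1{1+q}+o(1).$$
The function $q\mapsto\frac c2-2+\frac1{1+q}$ is strictly decreasing and vanishes at $q_*=(c-2)/(4-c)$. Given any open interval around $\log q_*$, for large $t$ the quantity $\log q$ thus moves towards it at a speed bounded below whenever it lies outside. Hence $q\to q_*$.

Since $s,a\to0$, the limit of $\|x\|^2$ is as stated. The infimum of $\|x\|$ is positive because, in addition, $a(t)>0$ for all $t$. ∎

### 5.2. An operator satisfying the factorization condition

Fix $c>2$. For real $p\ne0$, let $h(p)\in L^2(0,1)$ equal $|p|^{-c/4}$ for $\sigma<|p|^{c/2}$ and $0$ otherwise. Then $\|h(p)\|\le1$. On $X=Y=\mathbb R\times L^2(0,1)$ define
$$F(a,v)=(a,\ \sigma v+H(a)),\qquad H(a)=\int_0^a(a-p)h(p)\,dp.\tag{5.14}$$
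Here $H(0)=H'(0)=0$, and $H'$ is Lipschitz with constant one. Condition (1.5) holds on all of $X$ with $K_0=1$ and
$$P(x,\tilde x)(k,w)=\big(k,\ w+k(H'(a)-H'(\tilde a))\big).$$

**Theorem 5.2.** *Let $F$ be given by (5.14), and let $x_0=(\varepsilon,0)$ with $0<\varepsilon\le1/16$. There is a constant $\eta>0$, depending only on $c$, $\alpha_0$ and $\varepsilon$, with the following properties.*

*(i) If $c\ge4$ and the data are exact, then $\|x(t)-x^\dagger\|\ge\eta\,e^{(c/2-2)t}$ for all $t\ge0$.*

*(ii) If $2<c<4$, then for every small $\delta>0$ there are data with $\|y^\delta-y\|=\delta$ such that*
$$\inf_{t\ge0}\|x^\delta(t)-x^\dagger\|\ge\eta\,\delta^{1-c/4}.$$

*Proof.* Let $y^\delta=(0,\delta\chi)$ with $\chi\ge0$, $\|\chi\|=1$ and $0\le\delta\le\varepsilon$. Constants, including those implied by $\lesssim$ and $\gtrsim$, are independent of $t$, $\delta$ and $\chi$. Put $d=2-c/2<1$.

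Let $\ell$ be the second component of $F(x)-y^\delta+F'(x)\dot x$, and let $\zeta=\delta\chi-H(a)-H'(a)\dot a$. Equation (2.2) gives
$$(1+\alpha)(a+\dot a)=\alpha\varepsilon-\langle H'(a),\ell\rangle,\qquad v+\dot v=\frac{\sigma\zeta}{\alpha+\sigma^2},\qquad\ell=-\frac{\alpha\zeta}{\alpha+\sigma^2}.$$
By (5.1), $\|\ell\|\le2\varepsilon\le1/8$. As in (5.7), it follows that $a\ge\varepsilon e^{-9t/8}$ and $a+|\dot a|\lesssim e^{-7t/8}$. Hence $\|\ell\|\le\|\zeta\|\le\delta+Ce^{-7t/4}$. Returning to the first equation, we get
$$|a+\dot a|\le(Ce^{-t/2}+\delta)a,\qquad e^{-(1+\delta)t}\lesssim a\lesssim e^{-(1-\delta)t}.\tag{5.15}$$

Write $\zeta=\zeta_1+\zeta_2+\zeta_3$, where
$$\zeta_1=\int_0^aph(p)\,dp,\qquad\zeta_2=\delta\chi,\qquad\zeta_3=-(a+\dot a)H'(a).$$
Accordingly $v=v_1+v_2+v_3$, with
$$v_j(t)=\int_0^te^{\tau-t}\frac\sigma{\alpha(\tau)+\sigma^2}\,\zeta_j(\tau)\,d\tau .$$
The integrands of $v_1$ and $v_2$ are nonnegative. In particular,
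$$\|v\|\ge\max\{\|v_1\|,\|v_2\|\}-\|v_3\|.\tag{5.16}$$

Fix $0<\lambda<\min\{\frac12,1-d\}$. From (5.15) and $\sigma/(\alpha+\sigma^2)\le1/(2\sqrt\alpha)$ we obtain
$$\|v_3(t)\|\lesssim(e^{-\lambda t}+\delta)\,e^{-(d-2\delta)t}.\tag{5.17}$$

Next let $t\ge1$, $\delta t\le1$ and $\tau\in[t-1,t]$. Then $a(\tau)$ is comparable to $e^{-t}$. So there is a constant $k\in(0,\frac12)$ with $2ke^{-ct/2}\le(a(\tau)/2)^{c/2}$. For $ke^{-ct/2}<\sigma<2ke^{-ct/2}$ we have
$$\zeta_1(\tau)\ge\int_{a(\tau)/2}^{a(\tau)}p^{1-c/4}\,dp\gtrsim e^{-(2-c/4)t},\qquad\frac\sigma{\alpha(\tau)+\sigma^2}\gtrsim e^{ct/2}.$$
This range of $\sigma$ has length $ke^{-ct/2}$. Therefore
$$\|v_1(t)\|\gtrsim e^{-dt}\qquad(t\ge1,\ \delta t\le1).\tag{5.18}$$
By (5.16)–(5.18), there is a fixed $t_1$ such that $\|v(t)\|\gtrsim e^{-dt}$ whenever $\delta$ is small, $t\ge t_1$ and $\delta t\le1$. On $[0,t_1]$ the component $a$ is bounded below. Thus, for small $\delta\ge0$,
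$$\|x^\delta(t)\|\gtrsim e^{-dt}\qquad\text{whenever }\delta t\le1.\tag{5.19}$$
Taking $\delta=0$ proves (i).

For (ii) we have $d>0$. Let $t_*=\frac12\log(1/\delta)$, so that $e^{-dt_*}=\delta^{1-c/4}$. Take for $\chi$ the normalized indicator function of $(\sqrt{\alpha(t_*)},2\sqrt{\alpha(t_*)})$. For $t\le t_*$ the claim follows from (5.19). For $t\ge t_*$, integration over $[t-1,t]$ gives
$$\|v_2(t)\|\gtrsim\delta/\sqrt{\alpha(t_*)}\gtrsim\delta^{1-c/4}.$$
By (5.17), $\sup_{t\ge t_*}\|v_3(t)\|=o(\delta^{1-c/4})$ as $\delta\to0$. Now (5.16) completes the proof. ∎

Call $c>0$ *admissible* for a class of operators if the following holds. For every $F$ in the class, every $\alpha$ satisfying the scaling condition and (1.3) with $c_\alpha=c$, and every sufficiently small $e_0\in\mathcal N(T)^\perp$, some stopping rule makes the worst-case error over $\|y^\delta-y\|\le\delta$ tend to zero with $\delta$.

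**Corollary 5.3.** *The admissible values are exactly $0<c\le2$ for the class (1.4), and exactly $0<c<4$ for the class (1.5). If $0<\nu\le1/2$ and $(1+2\nu)c>4$, then in neither class can a stopping rule guarantee the rate $O(\delta^{2\nu/(1+2\nu)})$ for all small $e_0\in\mathcal R(A^\nu)$.*

*Proof.* Admissibility in the stated ranges is Corollary 4.2. The data $y^\delta=y$ are permitted at every noise level, so an exact-data trajectory that stays away from $x^\dagger$ defeats every stopping rule. Theorem 5.1 therefore excludes $2<c\le4$ for the class (1.4), and Theorem 5.2(i) excludes $c\ge4$ for both classes.

Finally, $(1+2\nu)c>4$ implies $c>2$ and $1-c/4<2\nu/(1+2\nu)$. The last assertion thus follows from Theorem 5.2. ∎
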